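\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{prob}{Problem}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\SL}{\mathrm{SL}_2(\R)}
\newcommand{\xeq}{x^{\mathrm{eq}}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Planar coverage by unreliable sensors\\ and lattice points in discs of arbitrary center}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the expected largest distance from a point of the unit square to the nearest working sensor, when $n$ sensors fail independently with probability $p$. The square grid is asymptotically optimal, unlike its analogues in dimension three or more. We determine the second term of its cost: its relative size is $(\log n)^{-3/4}$ times a coefficient that has a limit law when $\log n$ or $p$ is sampled at random. This rests on our main theorem, which concerns the Gauss circle problem. For a smooth convex planar set of positive curvature, dilated by $r$, the lattice point remainder \emph{maximized over all translations} is $O(r^{1/2})$ in fourth mean. The mean can be taken over $r$ for any fixed lattice, or over a compact set of lattices, with Haar measure, for any fixed $r$. Consequently, the optimal densities of $k$-fold lattice coverings and packings by such a set differ from $k$ by the exact order $k^{1/4}$, for all large $k$.
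\end{abstract}

\section{Introduction}

A sensor network that watches a region for a long time will lose some of its nodes. Its layout should therefore be judged by the largest hole that the surviving nodes leave. The usual layout is a regular grid, and one would like to know precisely how well it withstands random losses.

Conditions under which a planar grid with failing or sleeping nodes covers a square were found in~\cite{SSS,KLB}. Random deployments, including the effect of the boundary, are treated in~\cite{Pen}. Optimal deployment on a segment with a known number of failures was studied by Cort\'es~\cite{Cor}.

Frasca, Garin, Gerencs\'er and Hendrickx~\cite{FGGH} let $n$ sensors on a segment fail independently with probability $p$. They proved that the equispaced placement has cost $(L+O(1))/(2n)$, where $L=\log n/\log p^{-1}$, and that it is within $O(1/n)$ of the optimum. They asked for the asymptotic constant in higher dimension, and whether it is optimal. In this paper we answer that question, and then look for the planar counterpart of the term $O(1)$.

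That term has a different nature in the plane. A point is safe when about $L$ sensors can see it, so the cost of a grid is governed by the disc of given radius $r$ that contains the \emph{fewest} grid points. We are led to the Gauss circle problem, with a center chosen by an adversary who knows the radius.

For a disc centered at the origin, Hardy~\cite{Har} conjectured that the number of integer points is $\pi r^2+O(r^{1/2+\eps})$. The exponents proved in~\cite{Hux,LY} exceed $0.62$. Much more is known on average. For a fixed center, the remainder divided by $r^{1/2}$ is bounded in mean square and has a limit law, by work of Cram\'er~\cite{Cra}, Heath-Brown~\cite{HB}, Bleher~\cite{Ble}, and Bleher, Cheng, Dyson and Lebowitz~\cite{BCDL}. Averages over the lattice appear in~\cite{HIW}. Averages over the center go back to Kendall~\cite{Ken}, and have been extended to $L^q$ norms for a bounded range of $q$~\cite{CGG}. None of these mean value results controls the worst center.

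The worst center also governs a classical problem of discrete geometry: how close to $k$ can the density of a $k$-fold lattice covering or packing be? Bolle showed that the difference is at least of order $k^{1/4}$ for the disc~\cite{Bo79}, and is $O(k^{2/5})$ for smooth convex sets~\cite{Bo89}. For positive curvature, Huxley's estimate~\cite{Hux} gives $O(k^{131/416+\eps})$. Bolle is also credited with showing that the exponent $1/4$ in his lower bound for the disc cannot be raised~\cite{Bo84}. We have not been able to consult that paper, and claim no novelty for that statement.

Our first result, Theorem~\ref{th:first}, is elementary. It gives the optimal constant in every dimension $d$, and shows that the grid attains it exactly when $d\le2$. The main result is Theorem~\ref{th:main}. For every smooth planar convex set of positive curvature, the remainder at the worst center is $O(r^{1/2})$ on average over the radius, or on average over the lattice, with no loss of $r^\eps$ or of logarithms. Moreover, its normalized extremes have a limit law. To our knowledge this is new even for the disc and $\Z^2$. From it we derive the second term of the cost of the planar grid (Theorem~\ref{th:grid}), and the order $k^{1/4}$ in Bolle's problem for every such set and every large $k$ (Theorem~\ref{th:lattice}).

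The deep input is the small cap decoupling theorem of Guth and Maldague~\cite{GM}, which Li and Yang~\cite{LY} applied to the circle problem with fixed center. Square-root cancellation in the fourth moment just fails to control the worst center, and we use decoupling to go slightly past the exponent four. Two obstacles have to be removed. Frequencies crowd along rational directions, and deformations that preserve area change the phases nonlinearly. For the second we adapt the iteration over shrinking sectors of~\cite{PS,BD,BHS}.

\subsection*{Paper structure}
Section~\ref{s:def} sets up the problem, and \S~\ref{s:first} finds the leading term of the cost. The lattice point theorem is proved in \S~\ref{s:main}, which does not use the sensor model. It is applied to the planar grid in \S~\ref{s:grid} and to the best lattice in \S~\ref{s:lattice}. Open questions are collected in \S~\ref{s:concl}.

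\section{Problem definition}\label{s:def}

A placement is a vector $x=(x_1,\dots,x_n)$ of points of $[0,1]^d$. If $A\subseteq\{1,\dots,n\}$ is the set of active sensors, the cost incurred is
\[
C_0(x_A)=\max_{y\in[0,1]^d}\ \min_{j\in A}|y-x_j|,
\]
with the Euclidean norm and the convention $C_0(x_\emptyset)=\sqrt d$.

\begin{prob}[Independent failures in a cube]
Given $p\in(0,1)$ and $n$, find a placement $x^*$ that minimizes
\[
C(x)=\sum_A p^{\,n-|A|}(1-p)^{|A|}\,C_0(x_A).
\]
\end{prob}

For $n=m^d$, the \emph{equispaced placement} $\xeq$ consists of the centers of the $m^d$ subcubes of side $1/m$. We write
\[
L=\frac{\log n}{\log p^{-1}},\qquad b_d=\frac{2^{d-1}}d,\qquad e(t)=e^{2\pi it},
\]
and $\omega_d$ for the volume of the unit ball. The relation $X\lesssim Y$ means $X=O(Y)$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$.

All lattices $\Gamma$ have covolume one, and $\Gamma^*$ is the dual lattice. For real $k\ge1$, let $R_\Gamma(k)$ be the least $r$ such that every closed ball of radius $r$ contains at least $k$ points of $\Gamma$. Comparing volumes gives
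\begin{equation}\label{eq:gauss}
R_\Gamma(k)=(k/\omega_d)^{1/d}+O(1),
\end{equation}
uniformly for $\Gamma$ in a compact family.

\section{Leading term of the cost}\label{s:first}

\begin{theorem}[Optimal and equispaced costs]\label{th:first}
Fix $d\ge1$ and $p\in(0,1)$. As $n\to\infty$,
\[
C(x^*)\sim\Bigl(\frac{L}{\omega_dn}\Bigr)^{1/d},
\qquad\text{and, along } n=m^d,\qquad
\frac{C(\xeq)}{C(x^*)}\to b_d^{1/d}.
\]
\end{theorem}

We have $b_1=b_2=1$, whereas $b_d>1$ for $d\ge3$. The loss is visible on the edges of the cube, where a point sees only a fraction $2^{1-d}$ of the usual number of sensors. The theorem follows at once from~\eqref{eq:gauss} and the next lemma, whose proof is in Appendix~\ref{ap:reduction}.

\begin{lemma}\label{lem:reduction}
There is a constant $c$ such that the following hold for large $n$.
\begin{itemize}
\item[(a)] Every placement satisfies $n^{1/d}C(x)\ge((L-c\log L)/\omega_d)^{1/d}-O(1/L)$.
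\item[(b)] For each $\Gamma$ in a fixed compact family of lattices, some placement satisfies $n^{1/d}C(x)\le R_\Gamma(L+c\log L)+O(1/L)$.
\item[(c)] For $n=m^d$,
\[
R_{\Z^d}(L-c\log L)-O(1/L)\le m\,C(\xeq)\le R_{\Z^d}(b_dL+c\log L)+O(1/L).
\]
\item[(d)] For $n=m^d$, we have $m\,C(\xeq)\ge(1-o(1))(b_dL/\omega_d)^{1/d}$.
\end{itemize}
The estimates are uniform for $p$ in a compact subset of $(0,1)$.
\end{lemma}

In the plane the two sides of (c) nearly agree. To go further we need a precise description of $R_{\Z^2}$.

\section{Lattice points with an arbitrary center}\label{s:main}

An \emph{oval} is a compact convex set $K\subset\R^2$, with the origin in its interior, whose boundary is $C^\infty$ and has positive curvature everywhere. Let $|K|$ be its area, $H(\xi)=\max_{z\in K}z\cdot\xi$ its support function, and $\kappa(\xi)$ its curvature at the point with outer normal direction $\xi$. Define
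\[
D_\Gamma(y,r)=\#\bigl(\Gamma\cap(y+rK)\bigr)-|K|r^2,
\qquad
\Delta_\Gamma(r)=\sup_{y\in\R^2}|D_\Gamma(y,r)|.
\]
For a family of phases $\vartheta=(\vartheta_\xi)_{\xi\in\Gamma^*\setminus\{0\}}$ in $\R/\Z$, put
\[
F_M(y;\vartheta)=\frac1\pi\sum_{\xi\in\Gamma^*,\ 0<|\xi|<M}
\frac{\cos\bigl(2\pi(\xi\cdot y+\vartheta_\xi)-3\pi/4\bigr)}{\kappa(\xi)^{1/2}\,|\xi|^{3/2}}.
\]
We write $rH$ for the family $(rH(\xi)\bmod1)_\xi$. The closure of $\{rH:r\in\R\}$ is a compact group, and from now on $\vartheta$ is a Haar random element of it. For the unit disc and $\Z^2$ this has a simple description. If $|\xi|=j\sqrt a$ with $a$ squarefree, then $\vartheta_\xi=jU_a$, where the $U_a$ are independent and uniform.

\begin{theorem}[Remainder at the worst center]\label{th:main}
Let $K$ be an oval and $\Gamma$ a planar lattice.
\begin{itemize}
\item[(a)] {\bf Mean over radii.} For all $T\ge1$,
\[
\frac1T\int_T^{2T}\Delta_\Gamma(r)^4\,dr\lesssim T^2.
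\]
\item[(b)] {\bf Mean over lattices.} For every compact $\G\subset\SL$ and all $r\ge1$,
\[
\int_\G\Delta_{g\Gamma}(r)^4\,dg\lesssim r^2,
\]
where $dg$ is Haar measure.
\item[(c)] {\bf Limit law.} There is a random continuous function $F$ on $\R^2/\Gamma$ with $\E\sup_y|F(y)-F_M(y;\vartheta)|^4\to0$ as $M\to\infty$. Let $r=T\theta$, where $\theta$ has a fixed bounded density with compact support in $(0,\infty)$. Then, as $T\to\infty$,
\[
r^{-1/2}\Bigl(\inf_yD_\Gamma(y,r),\ \sup_yD_\Gamma(y,r)\Bigr)\longrightarrow(\min F,\ \max F)
\]
in distribution.
\end{itemize}
The implied constants depend only on $K$, $\Gamma$ and $\G$.
\end{theorem}

Both orders are sharp, because $\Delta_\Gamma(r)\gtrsim r^{1/2}$ for all large $r$ (Lemma~\ref{lem:lower} below). By (a), Hardy's conjectured bound holds for all centers at once, outside a set of radii of density zero. Part (b) has no exceptional radii.

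We treat the two means together. Let $G$ be either the group of positive dilations or $\SL$, with its Haar measure. For $g\in G$, the oval $gK$ has support function $H_g(\xi)=H(g^{\mathsf T}\xi)$. Fix
\[
q=4.1,\qquad \delta=1/250.
\]
Let $a_\xi$, $\xi\in\Gamma^*$, be complex numbers independent of $g$, with $|a_\xi|\le1$, that vanish unless $\rho\le|\xi|<2\rho$. For $S\subseteq\R^2$ put
\[
W_S(y,g)=\sum_{\xi\in\Gamma^*\cap S}a_\xi\,e\bigl(\xi\cdot y+TH_g(\xi)\bigr),
\qquad W=W_{\R^2}.
\]
These frequencies enter the remainder with weight $\rho^{-3/2}$, so the following estimate is what we need.

\begin{proposition}[Maximal estimate]\label{prop:max}
For every compact $\G\subset G$ and $1\le\rho\le T^{0.55}$,
\[
\Bigl(\int_\G\sup_y|W(y,g)|^q\,dg\Bigr)^{1/q}\lesssim\rho^{3/2-\delta}.
\]
\end{proposition}

We prove it in \S~\ref{ss:step} and \S~\ref{ss:max}, and deduce the theorem in \S~\ref{ss:proof}.

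\subsection{Decoupling along a deformation of the oval}\label{ss:step}

The following is Theorem~3 of~\cite{GM}, with $R=\sigma^{-2}$, $\beta_1=1/2$ and $R^{\beta_2}=J$. We use linear coordinates in which the light cone is $z_1^2=z_2z_3$.

\begin{lemma}[Guth and Maldague]\label{lem:GM}
Let $0<\sigma<1$ and $1\le J\le\sigma^{-2}$. In a region $v\asymp1$, $|w|\lesssim1$, take a boundedly overlapping family of rectangles $\gamma$ with sides $\asymp1/J$ in $v$ and $\asymp\sigma$ in $w$. Let $f_\gamma$ be Schwartz functions on $\R^3$, with $\widehat{f_\gamma}$ supported within distance $\sigma^2$ of $\{(vw,v,vw^2):(v,w)\in\gamma\}$. Then for every $\eps>0$,
\[
\int\Bigl|\sum_\gamma f_\gamma\Bigr|^q\lesssim_\eps
\sigma^{-\eps}\Bigl((J/\sigma)^{q/2-1}+\sigma^2(J/\sigma)^{q-2}+J^{q-2}\Bigr)\sum_\gamma\int|f_\gamma|^q .
\]
\end{lemma}

The first of the three terms is the largest when
\begin{equation}\label{eq:cond}
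1\le J\le1/\sigma\qquad\text{and}\qquad(J/\sigma)^{q/2-1}\le\sigma^{-2}.
\end{equation}

Below, $\|\cdot\|_q$ is the norm of $L^q(\R^2/\Gamma)$ in the variable $y$. Smooth factors can be removed from a finite exponential sum. Indeed, if $\psi\in C_c^\infty(\R^2)$ and $B$ is linear, Fourier inversion and translation invariance give
\begin{equation}\label{eq:mult}
\Bigl\|\sum c_\xi\,\psi(B\xi)\,e(\xi\cdot y)\Bigr\|_q\le\|\widehat\psi\|_{L^1}\Bigl\|\sum c_\xi\,e(\xi\cdot y)\Bigr\|_q .
\end{equation}
The same holds for the supremum norm. For $\psi$ supported in a fixed compact set, $\|\widehat\psi\|_{L^1}\lesssim\|\psi\|_{C^3}$.

\begin{lemma}[One decoupling step]\label{lem:step}
Let $\G'$ be a compact neighborhood of $\G$. Let $T$ and the integer $1/\sigma$ be sufficiently large, and assume~\eqref{eq:cond} and $\rho^{-1}\sigma^{-4}\le T^{0.99}$. Divide a sector $S$ of angle $2\pi\sigma$, with apex at the origin, into $1/\sigma$ equal sectors. If $J>1$, cut each of them by lines perpendicular to its axis, at spacing $\rho/J$. The resulting pieces $\gamma$ satisfy
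\[
\int_\G\|W_S(\cdot,g)\|_q^q\,dg\lesssim_\eps\sigma^{-\eps}(J/\sigma)^{q/2-1}\sum_\gamma\int_{\G'}\|W_\gamma(\cdot,g)\|_q^q\,dg .
\]
\end{lemma}

\begin{proof}
Fix $g\in\G'$. All estimates below are uniform in $g$ and $S$.

\emph{Coordinates.} Take orthonormal coordinates $(\eta_1,\eta_2)$ in which the axis of $S$ is the positive $\eta_2$-axis. By homogeneity,
\[
H_g=\text{linear}+c_2\,\eta_1^2/\eta_2+c_3\,\eta_1^3/\eta_2^2+O(\eta_1^4/\eta_2^3),
\]
where $c_2\asymp1$ is half a radius of curvature of $gK$. Put $\xi_1=\eta_1$, $\xi_2=\eta_2-(c_3/c_2)\eta_1$ and $u=\xi_1/\xi_2$. This removes the cubic term:
\[
H_g(\xi)=\text{linear}+\xi_2\bigl(c_2u^2+u^4P(u)\bigr),
\]
with $P$ smooth near $0$. The frequencies of $W_S$ have $\xi_2\asymp\rho$ and $|u|\lesssim\sigma$.

\emph{Deformation.} For small $s\ge0$ we define $g_s\in G$. For dilations, let $g_s=(1+s)g$. For $\SL$, let $g_s^{\mathsf T}=g^{\mathsf T}B_s$, where $B_s(\xi_1,\xi_2)=(\alpha\xi_1,\xi_2/\alpha)$ and $\alpha^3=1+s$. In both cases
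\begin{equation}\label{eq:deform}
H_{g_s}(\xi)-H_g(\xi)=\text{linear}+s\,\xi_2\bigl(c_2u^2+u^4P_s(u)\bigr).
\end{equation}
Here $P_s=P$ in the first case and $P_s(u)=(\alpha^7P(\alpha^2u)-P(u))/s$ in the second. So $P_s$ and its derivatives are bounded uniformly in $s$.

Let $s_0=(T\rho\sigma^4)^{-1}$, which is at most $T^{-0.01}$. Consider the model sum
\[
f(y,t)=\sum_{\xi\in\Gamma^*\cap S}a_\xi\,e(TH_g(\xi))\,e\Bigl(\xi\cdot y+t\,\frac{\xi_2u^2}{\rho\sigma^4}\Bigr),
\]
and let $f_\gamma$ be its part with $\xi\in\gamma$. The linear term of~\eqref{eq:deform} only translates $y$. The quartic term contributes the phase $(s/s_0)(\xi_2/\rho)(u/\sigma)^4P_s(u)$. For $s\le s_0$ this is a function of $(\xi_1/(\rho\sigma),\xi_2/\rho)$ with bounded derivatives. Hence~\eqref{eq:mult} gives
\begin{equation}\label{eq:model}
\|W_S(\cdot,g_s)\|_q\lesssim\|f(\cdot,c_2s/s_0)\|_q\qquad(0\le s\le s_0).
\end{equation}

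\emph{Decoupling.} With $v=\xi_2/\rho$ and $w=u/\sigma$, the frequencies of $f$ are
\[
(\rho\sigma\cdot vw,\ \rho\cdot v,\ \sigma^{-2}\cdot vw^2).
\]
After rescaling the three coordinates they lie on the cone of Lemma~\ref{lem:GM}, and the pieces $\gamma$ lie in rectangles of the kind required there. Choose a Schwartz function $\chi$ with $\widehat\chi$ supported in $[-\frac12,\frac12]$ and $|\chi|\ge1$ on $[0,c_2]$. Apply the lemma to the functions $f_\gamma(y,t)\chi(t)\chi(y_1/Y)\chi(y_2/Y)$, divide by $Y^2$, and let $Y\to\infty$. By periodicity in $y$,
\begin{equation}\label{eq:dec}
\int_0^{c_2}\|f(\cdot,t)\|_q^q\,dt\lesssim_\eps\sigma^{-\eps}(J/\sigma)^{q/2-1}\sum_\gamma\int_\R\|f_\gamma(\cdot,t)\|_q^q\,|\chi(t)|^q\,dt .
\end{equation}

On $\gamma$ we have $u=u_\gamma+O(\sigma^2)$ for some $u_\gamma$, and $\xi_2u^2-\xi_2(u-u_\gamma)^2$ is linear in $\xi$. So, up to a translation, $f_\gamma(\cdot,t)$ is obtained from $f_\gamma(\cdot,0)=W_\gamma(\cdot,g)$ by the multiplier $e(tz_1^2/z_2)$, where
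\[
z_1=\frac{\xi_1-u_\gamma\xi_2}{\rho\sigma^2}=O(1),\qquad z_2=\frac{\xi_2}\rho\asymp1 .
\]
By~\eqref{eq:mult}, $\|f_\gamma(\cdot,t)\|_q\lesssim(1+|t|)^3\|W_\gamma(\cdot,g)\|_q$. With~\eqref{eq:model} and~\eqref{eq:dec}, this yields
\[
\frac1{s_0}\int_0^{s_0}\|W_S(\cdot,g_s)\|_q^q\,ds\lesssim_\eps\sigma^{-\eps}(J/\sigma)^{q/2-1}\sum_\gamma\|W_\gamma(\cdot,g)\|_q^q .
\]

Finally, integrate over $g\in\G'$. The element $g_s$ depends smoothly on $g$, $s$ and the axis of $S$, and $g_0=g$. For $T$ large and $s\le s_0$, the map $g\mapsto g_s$ therefore has bounded Jacobian on $\G'$, and its image contains $\G$. A change of variables completes the proof.
\end{proof}

\subsection{Crowded cells and proof of Proposition~\ref{prop:max}}\label{ss:max}

We may assume that $\rho$, and hence $T$, is large. Put
\[
\sigma_0=\bigl\lfloor\rho^{0.7/2^{11}}\bigr\rfloor^{-1},\qquad\sigma_{j+1}=\sigma_j^2,\qquad\sigma=\sigma_{11}.
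\]
Then $\sigma\ge\rho^{-0.7}$ and $\sigma\asymp\rho^{-0.7}$. Take nested partitions of the plane into sectors of angle $2\pi\sigma_j$, for $0\le j\le12$. Cut each of the thinnest sectors perpendicularly to its axis, at spacing
\[
\ell=(\rho\sigma^2)^{-1}\asymp\rho^{0.4}.
\]
We call the pieces that meet the annulus $\rho\le|\xi|<2\rho$ \emph{cells}. They are convex, with area $O(1)$ and diameter $O(\ell)$. Let $\nu_\gamma$ be the number of points of $\Gamma^*$ in the cell $\gamma$.

\begin{lemma}[Crowded cells]\label{lem:crowd}
For $\nu\ge1$, we have $\sum_{\gamma:\,\nu_\gamma\ge\nu}\nu_\gamma\lesssim\rho^2/\nu^2$.
\end{lemma}

\begin{proof}
This is trivial for bounded $\nu$. By Pick's theorem, a convex set of area $O(1)$ whose lattice points are not collinear contains $O(1)$ of them. So, for large $\nu$, the lattice points of a cell with $\nu_\gamma\ge\nu$ form an arithmetic progression, with a primitive difference $v\in\Gamma^*$.

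Two points of one cell are at distance $O(\ell)$ and have determinant $O(\rho^2\sigma^2)=O(\rho/\ell)$. Applying this to the two ends of the progression, we find that each of its points $\xi$ satisfies
\[
|v|\lesssim\ell/\nu,\qquad|\det(\xi,v)|\lesssim\rho/(\ell\nu).
\]
In particular $\nu\lesssim\ell$, so that $\rho/(\ell\nu)\gtrsim1$. The determinant is an integer. For given $v$, each of its values confines $\xi$ to a line, which contains $O(\rho/|v|)$ lattice points of norm $O(\rho)$. The number of possible $\xi$ is therefore
\[
\lesssim\frac\rho{\ell\nu}\sum_{0<|v|\lesssim\ell/\nu}\frac\rho{|v|}\lesssim\frac{\rho^2}{\nu^2}.\qedhere
\]
\end{proof}

By this lemma, the cells with $\nu_\gamma>\rho^{0.3}$ contribute $O(\rho^{1.4})$ terms to $W$. This is less than the bound we seek, so we may assume that $a_\xi=0$ on those cells. On the others, Parseval's identity and the trivial bound give $\|W_\gamma\|_q^q\le\nu_\gamma^{q-1}$. Summing over dyadic ranges of $\nu_\gamma$, we get for every $g$
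\begin{equation}\label{eq:cells}
\sum_\gamma\|W_\gamma(\cdot,g)\|_q^q\lesssim\sum_{\nu=2^i\le\rho^{0.3}}\nu^{q-2}\,\frac{\rho^2}{\nu^2}\lesssim\rho^{2.03}.
\end{equation}

Now split $W$ into the sectors of angle $2\pi\sigma_0$ by H\"older's inequality. This costs a factor $\sigma_0^{1-q}\le\rho^{0.002}$. Apply Lemma~\ref{lem:step} with $\sigma_0,\dots,\sigma_{10}$ and $J=1$, and then once more with $\sigma$ and $J=\rho/\ell=\rho^2\sigma^2$, enlarging the compact set each time.

The hypotheses hold. At every step $\rho^{-1}\sigma_j^{-4}\le\rho^{1.8}\le T^{0.99}$. Condition~\eqref{eq:cond} is clear for $J=1$. At the last step it follows from
\[
J\asymp\rho^{0.6},\quad1/\sigma\asymp\rho^{0.7},\qquad(J/\sigma)^{q/2-1}\asymp\rho^{1.365},\quad\sigma^{-2}\asymp\rho^{1.4}.
\]
The product of the twelve ratios $J/\sigma_j$ is $\sigma_0\rho^2\le\rho^2$. Choose $\eps$ so small that the product of the factors $\sigma_j^{-\eps}$ is at most $\rho^{0.001}$. With~\eqref{eq:cells} we obtain
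\[
\int_\G\|W(\cdot,g)\|_q^q\,dg\lesssim\rho^{0.003}\,\rho^{q-2}\,\rho^{2.03}=\rho^{4.133}.
\]
Bernstein's inequality gives $\sup_y|W|^q\lesssim\rho^2\|W\|_q^q$. Since $6.133<6.1336=q(3/2-\delta)$, Proposition~\ref{prop:max} follows.\qed

\subsection{Smoothing and proof of Theorem~\ref{th:main}}\label{ss:proof}

We use the classical expansion~\cite{Herz}
\begin{equation}\label{eq:herz}
\widehat{1_K}(\xi)=\frac1{2\pi|\xi|^{3/2}}\left(\frac{e(\frac38-H(\xi))}{\kappa(\xi)^{1/2}}+\frac{e(H(-\xi)-\frac38)}{\kappa(-\xi)^{1/2}}\right)+O(|\xi|^{-5/2}).
\end{equation}
It holds uniformly for the ovals $gK$ with $g\in\G$. Let $D^g$, $F^g_M$ and $\kappa_g$ denote $D_\Gamma$, $F_M$ and $\kappa$ for the oval $gK$. We claim that, for $1\le M\le T^{1/4}$,
\begin{equation}\label{eq:key}
\Bigl(\int_\G\sup_y\bigl|T^{-1/2}D^g(y,T)-F_M^g(y;TH_g)\bigr|^q\,dg\Bigr)^{1/q}\lesssim M^{-\delta}.
\end{equation}

We may assume that $T$ is large. Let $\phi$ be a smooth even probability density supported in all the sets $gK$, $g\in\G$. Put $h=T^{-0.53}$, $\phi_h=h^{-2}\phi(\cdot/h)$ and $T_\pm=T\pm h$. By convexity,
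\[
1_{T_-gK}*\phi_h\le1_{TgK}\le1_{T_+gK}*\phi_h .
\]
Apply Poisson summation and~\eqref{eq:herz} to the outer functions. The areas differ by $O(Th)$, and the error terms of~\eqref{eq:herz} sum to $O(T^{-1/2})$. Hence $T^{-1/2}D^g(y,T)$ lies between $\Sigma_--O(T^{-0.03})$ and $\Sigma_++O(T^{-0.03})$, where
\[
\Sigma_\pm=\frac1\pi\sum_{\xi\in\Gamma^*\setminus\{0\}}\widehat\phi(h\xi)\,
\frac{\cos\bigl(2\pi(\xi\cdot y+T_\pm H_g(\xi))-3\pi/4\bigr)}{\kappa_g(\xi)^{1/2}\,|\xi|^{3/2}}.
\]

The terms with $|\xi|<M$ differ from $F_M^g(y;TH_g)$ by $O(hM^{3/2})=O(T^{-0.03})$. Those with $|\xi|>T^{0.54}$ contribute $O(T^{-1})$, by the rapid decay of $\widehat\phi$. Split the others into annuli $\rho\le|\xi|<2\rho$ with $\rho=2^jM$. On each annulus, \eqref{eq:mult} replaces the weight $\kappa_g(\xi)^{-1/2}|\xi|^{-3/2}$ by a factor $O(\rho^{-3/2})$. Proposition~\ref{prop:max}, with $T_\pm$ in place of $T$, then bounds the contribution of the annulus to~\eqref{eq:key} by $O(\rho^{-\delta})$. Summing over $j$ proves~\eqref{eq:key}.

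Take $M=1$, so that $F^g_M$ is bounded. For the group of dilations, \eqref{eq:key} gives (a). For $\SL$ it gives (b), because counting $g\Gamma$ in translates of $rK$ is the same as counting $\Gamma$ in translates of $rg^{-1}K$.

For $r=T\theta$ as in (c), the dilation case of~\eqref{eq:key} gives
\begin{equation}\label{eq:approx}
\limsup_{T\to\infty}\ \E\sup_y\bigl|r^{-1/2}D_\Gamma(y,r)-F_M(y;rH)\bigr|^4\lesssim M^{-4\delta}.
\end{equation}
The phases $rH$ converge in distribution to $\vartheta$. Indeed, by the Riemann--Lebesgue lemma, $\E\,e(r\sum j_\xi H(\xi))\to0$ for every finite integer combination with $\sum j_\xi H(\xi)\ne0$. So~\eqref{eq:approx} implies
\[
\E\sup_y|F_{M'}(y;\vartheta)-F_M(y;\vartheta)|^4\lesssim M^{-4\delta}\qquad(M'>M),
\]
and the limit $F$ exists. For fixed $M$, the two extremes of $F_M(\cdot;rH)$ converge jointly in distribution to those of $F_M(\cdot;\vartheta)$. Both extremes are $1$-Lipschitz for the supremum norm. Letting $M\to\infty$ in~\eqref{eq:approx} proves (c).\qed

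\section{Performance of the equispaced placement in the plane}\label{s:grid}

Let $F$ be the random function of Theorem~\ref{th:main} for the unit disc and $\Z^2$, and put
\[
Z=-\frac{\min F}{2\pi^{1/4}}.
\]

\begin{theorem}[Second term for the grid]\label{th:grid}
Let $d=2$ and $n=m^2$, and define $\zeta=\zeta(n,p)$ by
\[
C(\xeq)=\sqrt{\frac L{\pi n}}\,\Bigl(1+\frac\zeta{L^{3/4}}\Bigr).
\]
\begin{itemize}
\item[(a)] There is an absolute constant $c_0>0$ such that, for each $p$, we have $\zeta\ge c_0$ for all large $n$.
\item[(b)] The coefficient $\zeta$ converges in distribution to $Z$ in each of two regimes:
\begin{itemize}
\item[(i)] $p$ is fixed, $m=\lfloor e^U\rfloor$ with $U$ uniform on $[V,2V]$, and $V\to\infty$;
\item[(ii)] $p$ is uniform on a fixed interval $[p_1,p_2]\subset(0,1)$, and $m\to\infty$.
\end{itemize}
\item[(c)] The variable $Z$ has a finite fourth moment, but is not bounded.
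\end{itemize}
\end{theorem}

Thus the relative correction, which is $O(1/L)$ on the segment, typically has order $L^{-3/4}$ in the square. By (b) and (c), for fixed $p$ its coefficient has no limit, and is unbounded in $n$.

Part (a) uses a known lower bound, due for the disc to Bolle~\cite{Bo79}. We include the short proof.

\begin{lemma}\label{lem:lower}
For every oval there are $c,r_0>0$ such that, for all planar lattices $\Gamma$ and all $r\ge r_0$,
\[
\essinf_yD_\Gamma(y,r)\le-c\sqrt r,\qquad\esssup_yD_\Gamma(y,r)\ge c\sqrt r .
\]
\end{lemma}

\begin{proof}
If a bounded real function $f$ on a torus has mean zero, then
\begin{equation}\label{eq:coef}
|\widehat f(\xi)|\le\min(-\essinf f,\ \esssup f)\qquad(\xi\ne0).
\end{equation}
This holds because $f-\essinf f$ and $\esssup f-f$ are nonnegative.

By Minkowski's theorem, $\Gamma^*$ has a nonzero vector of length at most $2$. A multiple $\xi$ of it has length in $[1,2]$. Put $t=\pi r(H(\xi)+H(-\xi))$. By~\eqref{eq:herz}, for $j=1,2$ the Fourier coefficient of $D_\Gamma(\cdot,r)$ at $j\xi$ has modulus at least $c'\sqrt r\,|\cos(jt-3\pi/4)|-O(1)$, with $c'>0$. These two periodic functions of $t$ have no common zero, so~\eqref{eq:coef} gives the claim.
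\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:grid}]
Write $R=R_{\Z^2}$ and $D=D_{\Z^2}$.

(a) Lemma~\ref{lem:lower} gives $k\le\pi R(k)^2-c\sqrt{R(k)}$. Hence $R(k)-\sqrt{k/\pi}\gtrsim k^{-1/4}$ for large $k$. Now use Lemma~\ref{lem:reduction}(c).

(b) Define $s>0$ by $\pi s^2=2U/\log p^{-1}$ in regime (i), and by $\pi s^2=L$ in regime (ii). In both regimes $\pi s^2=L+o(1)$. Moreover $s=T\theta$, where $T$ is $\sqrt V$ or $\sqrt{\log n}$, and $\theta$ is as in Theorem~\ref{th:main}(c).

Fix $z\in\R$ and put $r=s+zs^{-1/2}$. The law of $r/T$ tends to that of $\theta$ in total variation, so the conclusion of Theorem~\ref{th:main}(c) holds for $r$. Let $k=L\pm c\log L$, with $c$ from Lemma~\ref{lem:reduction}. The inequality $R(k)\le r$ is equivalent to
\[
r^{-1/2}\inf_yD(y,r)\ge\frac{k-\pi r^2}{\sqrt r}=-2\pi z+o(1).
\]
Therefore, for either sign, $\sqrt s\,(R(k)-s)$ converges in distribution to $-\min F/(2\pi)$. By Lemma~\ref{lem:reduction}(c), so does $\sqrt s\,(m\,C(\xeq)-s)$. This last quantity equals $(\pi^{-3/4}+o(1))\zeta+o(1)$, which proves (b).

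(c) The moment is finite by Theorem~\ref{th:main}(c). For squarefree $a$, let $X_a$ collect the terms of $F(0)$ with $|\xi|\in\sqrt a\,\mathbb N$. It is a continuous function of $U_a$ with mean zero, and $F(0)=\sum_aX_a$ in $L^2$.

If $a\equiv1\pmod4$ is prime, eight vectors have length $\sqrt a$. The first Fourier coefficient of $X_a$ then has modulus $\frac4\pi a^{-3/4}$. By~\eqref{eq:coef}, $X_a<-a^{-3/4}$ with positive probability. Any finite number of these events occur together with positive probability. The rest of the sum is independent of them and has mean zero, so it is nonpositive with positive probability. The sum of $a^{-3/4}$ over these primes diverges, and hence $F(0)$ is unbounded below.
\end{proof}

\begin{rem}
For integer $k$, the number $R_\Gamma(k)$ is the outer radius of the $k$-th Brillouin zone of $\Gamma$, studied in~\cite{EGG}. The proof of (b) applies to every planar lattice. With $s$ as there, it gives the limit law of $\sqrt s\,(R_\Gamma(\lceil\pi s^2\rceil)-s)$.
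\end{rem}

\section{Performance of the best lattice}\label{s:lattice}

The square grid has unfavorable values of $n$. They disappear if the lattice may depend on $n$.

The translates of $rK$ by $\Gamma$ have density $|K|r^2$. They form a \emph{$k$-fold covering} if every point lies in at least $k$ of them. They form a \emph{$k$-fold packing} if every point is interior to at most $k$ of them. Let $\Theta_k(K)$ be the infimum of the densities of such coverings, over all $\Gamma$ and $r$. Let $\Pi_k(K)$ be the supremum of the densities of such packings.

\begin{theorem}[Multiple lattice coverings and packings]\label{th:lattice}$ $
\begin{itemize}
\item[(a)] For every oval $K$ and all sufficiently large $k$,
\[
\Theta_k(K)-k\asymp k^{1/4},\qquad k-\Pi_k(K)\asymp k^{1/4},
\]
with constants depending on $K$.
\item[(b)] For $d=2$, fixed $p$ and all large $n$,
\[
1-O\Bigl(\frac{\log L}L\Bigr)\le\sqrt{\frac{\pi n}L}\;C(x^*)\le1+O\bigl(L^{-3/4}\bigr).
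\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) The number of translates that contain the point $-y$ is $|K|r^2+D_\Gamma(y,r)$. The lower bounds on both differences therefore follow from Lemma~\ref{lem:lower}.

For the upper bounds, fix a compact $\G\subset\SL$ of positive measure. By Theorem~\ref{th:main}(b), there is a constant $c_1$ such that for every $r\ge1$ some lattice $\Gamma\in\G\Z^2$ has $\Delta_\Gamma(r)\le c_1\sqrt r$. Choose $r$ with
\[
|K|r^2=k\pm2c_1(k/|K|)^{1/4}.
\]
For large $k$, the plus sign gives a $k$-fold covering and the minus sign a $k$-fold packing.

(b) The lower bound is Lemma~\ref{lem:reduction}(a). For the unit disc and $k=\lceil L+c\log L\rceil$, the covering just found has $R_\Gamma(k)\le\sqrt{k/\pi}+O(k^{-1/4})$. Its lattice lies in a fixed compact family, so Lemma~\ref{lem:reduction}(b) gives the upper bound.
\end{proof}

\section{Conclusion}\label{s:concl}

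The asymptotic optimality of the equispaced placement, proved on the segment in~\cite{FGGH}, persists in the square and fails in all higher cubes. In the square, the next term of its cost is an extreme value of the lattice point remainder over all centers. We have found the typical order and the limit law of this extreme. The same estimate determines the order of the gap between density and multiplicity for lattice coverings and packings by ovals.

Several questions remain. We have not determined the second term of the optimal cost: Lemma~\ref{lem:lower} concerns lattices only, and Theorem~\ref{th:lattice}(b) leaves room for other placements to do better. It would also be natural to extend Theorem~\ref{th:main}(b) to dimension $d\ge3$, where our method would need square-root cancellation in a moment of order greater than $2d$. Finally, one may ask whether $\Delta_{\Z^2}(r)=O(r^{1/2+\eps})$ for the disc and every radius. This would contain Hardy's conjecture, and our argument gives no new bound for a fixed lattice at an individual radius.

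\appendix

\section{Proof of Lemma~\ref{lem:reduction}}\label{ap:reduction}

Dilate the cube by $m=n^{1/d}$, and let $X=m\,C_0(x_A)$ be the dilated random cost. The equispaced sensors become the points of the grid $\Z^d+(\frac12,\dots,\frac12)$ that lie in $[0,m]^d$.

\emph{Lower bounds.} Suppose that $M$ disjoint closed balls of radius $r<m$ are centered in the cube and contain $k_1,\dots,k_M$ sensors, with average at most $k$. If $X\le r$, each ball contains an active sensor. By independence and convexity,
\begin{equation}\label{eq:disjoint}
\Pr(X\le r)\le\prod_i(1-p^{k_i})\le\exp(-Mp^k).
\end{equation}
Let $k=L-c\log L$. If $M\gtrsim n/L$ and $c$ is large, then $Mp^k\ge L$. If also $r\lesssim L^{1/d}$, it follows that $\E X\ge r-O(1/L)$.

For (a), let $\omega_dr^d=k$, and divide the cube into $M\asymp n/L$ equal subcubes of side greater than $2r$. Put a center at the same uniformly random relative position in each subcube. The expected average number of sensors per ball is at most $n\omega_dr^d/m^d=k$, so some position is suitable.

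For the lower bound in (c), let $r<R_{\Z^d}(k)$. Some ball of radius $r$ contains fewer than $k$ points of the infinite grid. Use those of its translates by $(\lfloor2R_{\Z^d}(k)\rfloor+1)\Z^d$ that are centered in the cube, and let $r$ increase to $R_{\Z^d}(k)$.

For (d), fix a small $\eps>0$ and let $\omega_dr^d=(1-2\eps)b_dL$. Place $M\asymp m/r$ disjoint balls with centers on an edge of the cube. By the symmetry of the grid, the number of sensors in each is at most
\[
2^{1-d}\omega_d(r+O(1))^d\le(1-\eps)L/d.
\]
Then~\eqref{eq:disjoint} gives $\Pr(X\le r)\le\exp(-Mm^{\eps-1})\to0$. Since $\eps$ is arbitrary, (d) follows.

\emph{Upper bounds.} Consider the equispaced placement, and let $k\asymp L$ and $r=R_{\Z^d}(k)$. Take a regular net of the cube, with spacing $\asymp1/L$, that comes within $1/L$ of every point. There are $O(L^{d+1}m^{d-j})$ net points within distance $r$ of exactly $j$ facets.

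The ball of radius $r$ around such a point contains at least $2^{-j}k$ sensors. Indeed, folding space along those facets maps its grid points to sensors in the same ball, at most $2^j$ to one. The union bound gives
\begin{equation}\label{eq:union}
\Pr\bigl(X>R_{\Z^d}(k)+1/L\bigr)\lesssim L^{d+1}\sum_{j=0}^dp^{\,2^{-j}k-(d-j)L/d}.
\end{equation}
We have $2^j(d-j)/d\le b_d$ for all $j$. So for $k_1=b_dL+c\log L$, with $c$ large, the right side is $O(L^{-2})$. For $k_2=2^{d+2}L$ it is $O(n^{-2})$. Since $X\le\sqrt d\,m$,
\[
\E X\le R_{\Z^d}(k_1)+1/L+O\bigl(R_{\Z^d}(k_2)L^{-2}+mn^{-2}\bigr)=R_{\Z^d}(k_1)+O(1/L).
\]
This is the upper bound in (c).

For (b), take the points of $\lambda\Gamma$ within distance $\sqrt m$ of the cube. For a suitable $\lambda=1+O(m^{-1/2})$ there are at most $n$ of them. Move each to the nearest point of the cube, which increases no distance to a point of the cube. Put any remaining sensors anywhere. For $k\asymp L$, every ball of radius $\lambda R_\Gamma(k)=R_\Gamma(k)+O(1/L)$ centered in the cube now contains at least $k$ sensors. So~\eqref{eq:union} holds for this radius with only the term $j=0$, and the same computation applies with $k_1=L+c\log L$.\qed

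\end{document}
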